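\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Communication complexity of a depolarizing quantum channel with rank-1 tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state of $n$ qubits is sent through a channel and subjected to a rank-$1$ test, that is, a two-outcome measurement one of whose events is a pure state. For a noiseless channel, an exact classical simulation needs exponentially many bits. We ask how much of this cost survives a depolarizing noise $\epsilon$. For every fixed $0<\epsilon<1$, we prove that the minimal expected one-way communication of an exact simulation with shared randomness is $(1+o(1))(1-\epsilon)(\ln 2)\,n^2/2$ bits. We also determine the order of the cost for every $\epsilon\ge e^{-2^n}$ bounded away from $1$. The cost is exponential only if the noise is doubly exponentially small. Finally, we show that the noiseless test can be simulated with additive error $\Delta\to0$ by using $(1/2+o(1))\ln^2(1/\Delta)$ nats on average in any dimension, and that this is optimal in dimension at least $1/\Delta$. The sharp lower bounds come from an explicit feasible point of the geometric program of Montina and Wolf.
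\end{abstract}

\section{Introduction}

The exact classical simulation of a quantum channel can be very expensive, even if the receiver has only a simple kind of measurement. Suppose that Alice prepares a state $|\psi\rangle\in\mathbb{C}^N$, and that Bob measures a projector $|\phi\rangle\langle\phi|$ of his choice and its complement. We call this measurement a {\it rank-$1$ test}, and we say that Bob accepts if the first event occurs. A simulation needs $\Omega(N)$ bits~\cite{bcw,bct}, although only $n=\log_2N$ qubits are sent. The proof relies on the fact that Bob never accepts when the two vectors are orthogonal. Any amount of white noise destroys this property. How much of the cost remains?

The question is suggested by the work of Montina and Wolf~\cite{mw}. They expressed the asymptotic communication complexity as the maximum of a geometric program whose constraints do not involve the channel. They noted that a feasible point found for a noiseless channel can therefore be reused for a slightly noisy one. Their example was the noiseless rank-$1$ test, for which they derived bounds with $N\le4$ whose extrapolation grows as $N/\ln N$. In Ref.~\cite{mw2}, they found that the bounds given by their ansatz actually approach a constant. To our knowledge, the growth of the true cost of the noisy process has not been studied.

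In this paper, we will show that it is quadratic in $n$ for any fixed noise, and we will compute the leading constant. We will also describe the crossover to the exponential cost as the noise vanishes.

The best previous upper bound known to us is $O(N\ln N)$ bits on average. It holds for all measurements, and it was obtained with two-way communication in Ref.~\cite{massar} and recently with one-way communication in Ref.~\cite{csb}. Without noise, messages of bounded length are not sufficient for $N\ge4$~\cite{gois}. Depolarizing channels on a single qubit were considered in Refs.~\cite{mpw,naik}. The closest work is Ref.~\cite{montina}, where Montina simulated the noiseless rank-$1$ test with an error $\Delta$ at a cost proportional to $1/\Delta$ and independent of $N$ (see also Ref.~\cite{knr}). Since a typical acceptance probability is $1/N$, that cost is of order $N$ once typical probabilities have to be resolved. We will replace $1/\Delta$ by $\frac12\ln^2(1/\Delta)$.

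Let us define the cost. Information is measured in nats. A two-outcome C-box is a function $P(\psi,\phi)$ giving the probability that Bob accepts.

{\bf Definition.} A {\it model} of $P$ is a Markov kernel $\rho(dz|\psi)$ into a standard Borel space, together with a jointly measurable response $r_z(\phi)\in[0,1]$, such that
\be
\int r_z(\phi)\,\rho(dz|\psi)=P(\psi,\phi)\quad\text{for all }\psi,\phi .
\ee
Its cost is the capacity $\inf_Q\sup_\psi D(\rho(\cdot|\psi)\|Q)$, where $D$ is the relative entropy. The infimum of the cost over all models is denoted by ${\cal C}(P)$.

For finite input sets, $z$ can be replaced by the list of Bob's outcomes, and ${\cal C}(P)$ is the asymptotic communication complexity ${\cal C}_{ch}^{asym}$~\cite{mpw}. In general, ${\cal C}(P)$ also governs a single use of the box. A measurable one-way protocol with shared randomness and prefix-free messages is a model, $z$ being the message together with the shared variable. By Kraft's inequality, the cost of this model is at most the expected message length on the worst input. Conversely, the Poisson functional representation~\cite{li} turns a model of cost $C$ into an exact protocol with expected length $C+O(\ln(2+C))$ on every input. Thus, both theorems below hold for the expected message length as well.

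Throughout, $p=|\langle\phi|\psi\rangle|^2$. The depolarizing channel followed by a rank-$1$ test is the C-box
\be
P_\epsilon(\psi,\phi)=(1-\epsilon)\,p+\epsilon/N .
\ee

{\bf Theorem 1.} Fix $\epsilon_0<1$. Let $0<\epsilon\le\epsilon_0$ and $L=\ln(N/\epsilon)$.

(i) If $N\to\infty$ and $\ln L=o(\ln N)$, then
\be\label{sharp}
{\cal C}(P_\epsilon)=(1+o(1))\,(1-\epsilon)\left(\frac12\ln^2N+\ln N\,\ln\frac1\epsilon\right).
\ee

(ii) For all large $N$ and all $e^{-N}\le\epsilon\le\epsilon_0$, with constants depending only on $\epsilon_0$,
\be\label{order}
{\cal C}(P_\epsilon)=\Theta\big(L\ln(1+N/L)\big).
\ee

Part (i) covers fixed noise, and also $\epsilon=2^{-n^k}$ for any fixed $k$. By part (ii), the cost is $2^{\Omega(n)}$ only if $\epsilon\le\exp(-2^{\Omega(n)})$.

{\bf Theorem 2.} Let ${\cal C}_\Delta(N)$ be the infimum of ${\cal C}(P)$ over the C-boxes with $|P(\psi,\phi)-p|\le\Delta$ for all inputs. As $\Delta\to0$,
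\be
{\cal C}_\Delta(N)=\left(\frac12+o(1)\right)\ln^2\frac1\Delta
\ee
uniformly in $N\ge1/\Delta$. The upper bound holds for every $N$.

Eq.~(\ref{sharp}) has a simple heuristic explanation. Let $\delta=\epsilon/N$. The parties share a uniform threshold $t\in[0,1]$, and Bob tries to accept when $p>t$. The noise leaves room for a false acceptance with probability about $\delta/t$, and a test of this quality costs about $t^{-1}\ln(t/\delta)$ nats. The integral of this quantity over $1/N<t<1$ is the last factor in Eq.~(\ref{sharp}). We have to show that the errors of these tests can be made to add up to exactly the prescribed noise, and that no other strategy is cheaper. The first task is carried out in Sec.~\ref{sec_sim}, the second in Secs.~\ref{sec_dual} and~\ref{sec_low}.

We write $\eta=1-\epsilon$ and $v_+=\max(v,0)$. Implicit constants can depend on $\epsilon_0$ and on parameters declared to be fixed, but not on $N$, $\epsilon$ or $\delta$.

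\section{Simulation}\label{sec_sim}

In this section, $\delta>0$ is small and $L=\ln(1/\delta)$. Our task is to build a model of the C-box $\delta+(1-\delta)p$. Alice will send a Gaussian perturbation of her state, with a random variance. A random precision is also used in Ref.~\cite{csb} and in the unbiased estimators of Ref.~\cite{rhee}. Here, Bob's response must be unbiased and lie in $[0,1]$, although he almost always receives very little information about the state.

\subsection{Gaussian test}

Fix $1<\tau<a\le2$, and define
\be\label{weight}
w(s)=a\ln(1+s/\delta)+5\ln L,\qquad s_1=\frac1{12L}.
\ee
For small $\delta$, we have that $w\le3L$ on $(0,s_1)$. Let $s$ be a random variable with density $w$ on $(0,s_1)$, and with the remaining mass $w_1\ge3/4$ at $s_1$. Let $\xi$ be an independent standard complex Gaussian variable, with $\E|\xi|^2=1$.

{\bf Lemma 1.} Fix $B>0$ and let $\delta$ be small enough. Let $g\in C^2[0,\infty)$ be constant on $[2,\infty)$ and satisfy
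\be\label{cond_g}
0\le g\le\tfrac23,\qquad x\,g'(x)^2\le\tau g(x),\qquad |x\,g''(x)+g'(x)|\le B .
\ee
Then there is a measurable function $r(s,y)\in[0,1]$ such that
\be
\E\, r(s,\alpha+\sqrt s\,\xi)=g(|\alpha|^2)+\delta/2\quad\text{for all }\alpha\in\mathbb{C}.
\ee

{\it Proof.} Let $H_sU(\alpha)=\E_\xi U(\alpha+\sqrt s\,\xi)$. The generator $\cal D$ of this semigroup is one quarter of the Laplacian. On functions of $x=|y|^2$, it acts as $x\partial_x^2+\partial_x$. Put $B_1=B+6$, $\ell_0=B_1/(a-\tau)$, $\delta_0=\delta/L^2$, and
\be
\ell=\ell_0+\ln(1+s/\delta_0),\qquad u=\frac{g(x)}{as},\qquad v=u-\ell,\qquad\sigma=\frac1{1+e^{-v}} .
\ee
We define
\be
U_s(y)=as\ln(1+e^v),\qquad F_s=-\partial_sU_s-{\cal D}U_s .
\ee
Since $g-as\ell\le U_s\le g+as\ln2$, the function $U_s$ converges uniformly to $g(|y|^2)$ as $s\to0$. Differentiation gives
\be\label{Fs}
F_s=a\big[\sigma u-\ln(1+e^v)\big]-\sigma(1-\sigma)\frac{xg'^2}{as}
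+\sigma\left[\frac{as}{\delta_0+s}-xg''-g'\right].
\ee

Let us bound $F_s$. We have that
\be\label{softplus}
\sigma v\le\ln(1+e^v)\le\sigma(v_++2).
\ee
The first inequality follows from $\ln(1+e^v)\ge v_+$. The second one follows from $e^v\le2\sigma$ if $v\le0$, and from $\ln(1+e^v)/\sigma\le v+e^{-1}+2\ln2$ if $v\ge0$. The first inequality gives $F_s\le a\ell+a+B$. For a lower bound, note that $u=\min(u,\ell)+v_+$ and $v_+(1-\sigma)\le1$. From Ineqs.~(\ref{cond_g},\ref{softplus}), we get
\be
F_s/\sigma\ge a[\min(u,\ell)-2]-\tau u(1-\sigma)-B\ge(a-\tau)\min(u,\ell)-B_1 .
\ee
If $u\ge\ell_0$, the right-hand side is nonnegative. If $u<\ell_0$, then $\sigma\le e^v\le\delta_0/(\delta_0+s)$. Thus, with $\gamma(s)=B_1\delta_0/(\delta_0+s)$, we have for small $\delta$ that
\be\label{range}
0\le F_s+\gamma(s)\le w(s).
\ee
For the upper bound, we used $\ell\le\ell_0+\ln(1+s/\delta)+2\ln L$. Furthermore, $\int_0^{s_1}\gamma\,ds=O(\delta/L)$, so that $\gamma_1\equiv\delta/2-\int_0^{s_1}\gamma\,ds$ is nonnegative.

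The derivatives of $U_s$ used above are bounded, locally uniformly in $s>0$. Hence, $\frac{d}{ds}H_sU_s=-H_sF_s$. By integrating over $(0,s_1)$, we obtain
\be
g(|\alpha|^2)+\frac\delta2=H_{s_1}(U_{s_1}+\gamma_1)(\alpha)+\int_0^{s_1}H_s\big(F_s+\gamma(s)\big)(\alpha)\,ds .
\ee
We take $r=(F_s+\gamma(s))/w(s)$ for $s<s_1$, and $r=(U_{s_1}+\gamma_1)/w_1$ for $s=s_1$. These values are in $[0,1]$ by Ineq.~(\ref{range}) and by $U_{s_1}+\gamma_1\le2/3+2s_1+\delta\le3/4$. $\square$

\subsection{Large overlaps}

Lemma 1 does not produce probabilities close to $1$. We obtain them from a second test, which combines the signs of random projections~\cite{knr} with a Bernstein polynomial, as in a Bernoulli factory~\cite{keane}. The function $g$ is then chosen to cancel its error.

{\bf Lemma 2.} There is an absolute constant $B$ such that the following holds for small $\delta$. There are a one-way protocol of $O(L)$ bits, with acceptance probability $A(p)$ in every dimension, and a function $g$ as in Lemma 1, such that
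\be\label{product}
[1-A(p)]\,[1-g(p)-\delta/2]=(1-\delta)(1-p),\qquad0\le p\le1 .
\ee

{\it Proof.} Fix a smooth, concave, nondecreasing function $g_*$ that is equal to $x$ on $[0,1/4]$ and constant on $[1/2,\infty)$. Then $\min(x,1/4)\le g_*\le\min(x,1/2)$ and $xg_*'^2\le g_*$. Define
\be
A_*(p)=\frac{p-g_*(p)}{1-g_*(p)}
\ee
on $[0,1]$, and $A_*=0$ on $[-1,0]$. The function $\varphi(q)=A_*(\cos\pi\sqrt q)$ is smooth on $[0,1]$, as $\cos\pi\sqrt q$ is entire in $q$. It takes values in $[0,1]$, vanishes near $q=1/4$, and satisfies $\varphi(0)=1$.

The projectors on $\psi$ and $\phi$ are unit vectors with inner product $p$ in the real Euclidean space of Hermitian matrices. If $W$ is a standard Gaussian vector of this space, the signs of $\langle\psi|W|\psi\rangle$ and $\langle\phi|W|\phi\rangle$ differ with probability $\arccos(p)/\pi$. The parties share $k$ pairs of independent copies of $W$, and Alice sends her $2k$ signs. Bob counts the number $j$ of pairs in which both signs differ from his own, and he accepts with probability $\varphi(j/k)$.

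The variable $j$ is binomial with parameter $q(p)=(\arccos p)^2/\pi^2$. This function is smooth on the closed interval $[0,1]$, since its inverse $\cos\pi\sqrt q$ has nonzero derivative on $[0,1/4]$. Thus, $A(p)$ is the $k$-th Bernstein polynomial of $\varphi$, evaluated at $q(p)$. The Bernstein polynomials of a $C^3$ function converge to it in $C^3$~\cite{lorentz}, so that $A\to A_*$ in $C^3[0,1]$ as $k\to\infty$. Furthermore, $A(1)=1$. By Hoeffding's inequality, $A(0)\le\delta/2$ if $k=\lceil C L\rceil$ with a large absolute constant $C$. We make this choice.

The function $E(p)=\int_0^1A'(p+t(1-p))\,dt$ satisfies $(1-p)E=1-A$. As $\delta\to0$, it converges in $C^2[0,1]$ to $1/(1-g_*)$. Hence,
\be
g=1-\frac\delta2-\frac{1-\delta}{E}
\ee
satisfies Eq.~(\ref{product}) and converges to $g_*$ in $C^2[0,1]$. Also,
\be
g(0)=\frac{\delta-A(0)}{1-A(0)}-\frac\delta2\ge0 .
\ee
We extend $g-g_*$ beyond $1$ by its second-order Taylor polynomial at $1$, multiplied by a fixed smooth cutoff that equals $1$ near $1$ and vanishes on $[2,\infty)$. Its $C^2$ norm still tends to zero. On $[0,2]$, we have that $x\le8g_*(x)$. Using $g(0)\ge0$, we get, uniformly on this interval,
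\be
g\ge g_*-o(1)x\ge(1-o(1))g_*,\qquad xg'^2\le xg_*'^2+o(1)x\le(1+o(1))g_* .
\ee
These estimates and the $C^2$ convergence give Ineqs.~(\ref{cond_g}). $\square$

\subsection{Upper bounds}

Alice draws $s$ and an independent standard complex Gaussian vector $\Xi\in\mathbb{C}^N$. The variable $z$ contains $s$, the vector $Y=\psi+\sqrt s\,\Xi$, and an independent run of the protocol of Lemma 2. Bob performs the test of Lemma 1 with $y=\langle\phi|Y\rangle$, which has the distribution of $\langle\phi|\psi\rangle+\sqrt s\,\xi$. He accepts if at least one of the two tests accepts. By Eq.~(\ref{product}), this occurs with probability exactly $\delta+(1-\delta)p$.

As a reference distribution for $Y$ given $s$, we take the centered complex Gaussian with variance $s+1/N$ in each coordinate. For every $\psi$, the relative entropy is $N\ln(1+1/(Ns))$. This is at most $1/s$, and its integral over $0<s<1/N$ is $2\ln2$. Thus, the values $s<1/N$, the atom at $s_1$ and the signs each contribute $O(L)$. We obtain
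\be\label{cost}
{\cal C}\big(\delta+(1-\delta)p\big)\le\int_{\min(1/N,s_1)}^{s_1}w(s)\frac{ds}s+O(L).
\ee

{\it Upper bounds of Theorem 1.} We have that $P_\epsilon=\eta'[\delta'+(1-\delta')p]$, where $\eta'=\eta+\epsilon/N$ and $\delta'=\epsilon/(N\eta')$. The parties use the above model for $\delta'$ with probability $\eta'$. Otherwise, nothing is sent and Bob rejects. With $L=\ln(N/\epsilon)$, we have that $\ln(1/\delta')=L-O(1)$, and $w(s)\le a(L+\ln s)+6\ln L$ for $s\ge1/N$. Thus, for large $N$ and every $0<\epsilon\le\epsilon_0$,
\be\label{upper}
{\cal C}(P_\epsilon)\le a\eta'\left(L\ln N-\tfrac12\ln^2N\right)+O(L+\ln L\,\ln N).
\ee
As $L\ge\ln N$, the error term is of lower order. Since $a>1$ is arbitrary, we get the upper bound in Eq.~(\ref{sharp}). Using instead $w\le3L$ in Ineq.~(\ref{cost}), we get $3L\ln(1+N/L)+O(L)$. This is the upper bound in Eq.~(\ref{order}), where $L\le2N$. $\square$

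{\it Upper bound of Theorem 2.} Take $\delta=\Delta$. If $s<\delta/(3L)$, Alice omits $Y$ and the Gaussian test rejects. This event has probability at most $\delta$, so that the acceptance probability is within $\delta$ of $p$. In every dimension, the cost is at most
\be
\int_{\delta/(3L)}^1w(s)\frac{ds}s+O(L)=\frac a2L^2+O(L\ln L).
\ee
Again, $a>1$ is arbitrary. $\square$

\section{Duality}\label{sec_dual}

For the lower bounds, we restrict $\psi$ and $\phi$ to the real unit sphere, and we take $\psi$ uniformly distributed. The uniform probability measure is denoted by $d\psi$. For a model of finite cost, let $f_z(\psi)$ be the density of $\psi$ given $z$. The cost is at least the mutual information $I=\E\ln f_z(\psi)$.

Suppose that a function $\Lambda_r(\psi)$ is assigned to every response $r(\phi)\in[0,1]$. By Jensen's inequality applied to $\E\ln(e^{\Lambda_{r_z}}/f_z)$, we have that
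\be\label{weak}
I\ge\E\,\Lambda_{r_z}(\psi)-\ln\sup_r\int e^{\Lambda_r}d\psi .
\ee
The geometric program of Ref.~\cite{mw} corresponds to
\be\label{MW}
\Lambda_r(\psi)=\int d\phi\,\big[r(\phi)\lambda(1,\psi,\phi)+(1-r(\phi))\lambda(2,\psi,\phi)\big],
\ee
with the constraint that the supremum is at most $1$. By convexity, it is enough to impose this constraint on indicator functions. We will allow $\lambda$ to be a measure in $\phi$. Our choice rewards acceptance on many scales of the overlap and penalizes acceptance on orthogonal pairs.

\subsection{Two averaging operators}

For $0<t\le1$, let $X,X'$ be jointly Gaussian standard vectors of $\mathbb{R}^N$ with $\E X_iX'_j=\sqrt t\,\delta_{ij}$. Put $\psi=X/|X|$, $\phi=X'/|X'|$ and $T_tr(\psi)=\E[r(\phi)|\psi]$. Every term of the Hermite expansion of $X_i/|X|$ gives a nonnegative contribution to $\E\psi_i\phi_i$, and the coefficient of $X_i$ is $\E|X|/N$. Hence, $\E\langle\phi|\psi\rangle\ge\sqrt t\,(\E|X|)^2/N$. Since the variance of $|X|$ is at most $1$, we get
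\be\label{overlap}
\E\,p\ge t\,(1-1/N)^2 .
\ee

Nelson's hypercontractive inequality~\cite{nelson,odonnell} states that $\E F(X)G(X')\le\|F\|_{1+t/\theta}\|G\|_{1+\theta}$ for $\theta>0$. Let the response $r$ have mean $b=e^{-\beta}$, and let $\Omega$ be a set of measure $e^{-K}$. Then,
\be\label{nelson1}
e^K\int_\Omega T_tr\,d\psi\le\exp\left(\frac{tK}\theta-\frac\beta{1+\theta}\right).
\ee
If $0<tK<\beta$, we choose $\theta/(1+\theta)=\sqrt{tK/\beta}$. The other cases being trivial, we obtain
\be\label{nelson2}
e^K\int_\Omega T_tr\,d\psi\le\exp\left[-\big(\sqrt\beta-\sqrt{tK}\big)_+^2\right].
\ee

The second operator is the Radon transform: $Rr(\psi)$ is the average of $r$ over the unit vectors orthogonal to $\psi$. We use the following consequence of Theorem 5.2 of Klartag and Regev~\cite{kr}. There is an absolute constant $c_0\in(0,1]$ such that bounded nonnegative functions $F,G$ of mean $1$ satisfy
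\be\label{KR}
\ln(2\|F\|_\infty)\ln(2\|G\|_\infty)\le c_0N\ \Longrightarrow\ \int F\,RG\,d\psi\ge\tfrac12 .
\ee

\subsection{A feasible point}

Let $0<\delta\le1/N$ and $L=\ln(1/\delta)$. Assume that $t_0\equiv2L^2/(c_0N)$ is smaller than $1$. Note that $t_0/\delta\ge2L^2$. For a fixed $\kappa\in(0,1)$, we define
\be\label{point}
h_r=\kappa^4\int_{t_0}^1\frac{\ln(t/\delta)}{t^2}\,T_tr\,dt,\qquad
\Lambda_r=h_r-\frac{18L}\delta\,Rr .
\ee
The next lemma says that $\Lambda_r$ is feasible after the subtraction of a constant.

{\bf Lemma 3.} If $N$ is large enough, depending only on $\kappa$, then $\int e^{\Lambda_r}d\psi\le3/(1-\kappa)$ for every response $r$.

{\it Proof.} We can assume that the mean $b=e^{-\beta}$ of $r$ is positive. Put $\mu=9Lb/\delta$. First, we show that, for every $K\ge0$,
\be\label{oneD}
\int_{t_0}^1\frac{\ln(t/\delta)}{t^2}\,e^{-(\sqrt\beta-\sqrt{tK})_+^2}\,dt\le\kappa^{-3}K+\mu .
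\ee
The region $\ln(t/\delta)>\beta$ contributes at most $L\int_{\delta/b}^\infty t^{-2}dt=Lb/\delta$. In the remaining region, we have that $\beta\ge\ln(t/\delta)\ge\ln(2L^2)$. We split it into three parts.
\begin{itemize}
\item If $tK\le1/\beta$, the exponential is at most $e^2b$. The contribution is at most $e^2Lb/t_0\le8Lb/\delta$.
\item If $1/\beta<tK<\kappa^2\beta$, the exponential is at most $e^{-(1-\kappa)^2\beta}$. The contribution is at most $K\beta^2e^{-(1-\kappa)^2\beta}$. This is at most $(\kappa^{-3}-\kappa^{-2})K$ for large $N$, since $\beta\ge\ln(2\ln^2N)$.
\item If $tK\ge\kappa^2\beta$, the contribution is at most $\beta\int_{\kappa^2\beta/K}^\infty t^{-2}dt=\kappa^{-2}K$.
\end{itemize}
This proves Ineq.~(\ref{oneD}).

Let $u>0$, and suppose that the set $\{h_r>\mu+u\}$ has measure $e^{-K}>0$. By averaging $h_r$ over this set and using Ineqs.~(\ref{nelson2},\ref{oneD}), we get $\mu+u\le\kappa K+\mu$. Thus, the measure is at most $e^{-u/\kappa}$, and
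\be\label{moment}
\int e^{h_r-\mu}d\psi\le1+\int_0^\infty e^{u-u/\kappa}du=\frac1{1-\kappa}.
\ee

If $\mu\le1$, the lemma follows from $\Lambda_r\le h_r$. If $\mu>1$, then $\ln(2/b)\le L+\ln(18L)\le2L$. Let $\Omega=\{Rr<b/2\}$. We apply implication~(\ref{KR}) to the normalized indicator of $\Omega$ and to $r/b$. It shows that $\Omega$ has measure at most $2e^{-c_0N/(2L)}$. On $\Omega$, we have that $\Lambda_r\le L/t_0=c_0N/(2L)$, so that this set contributes at most $2$ to the integral. Outside $\Omega$, we have that $\Lambda_r\le h_r-\mu$, and Ineq.~(\ref{moment}) applies. $\square$

\section{Application: lower bounds}\label{sec_low}

Let $\delta$, $L$ and $t_0$ be as in Lemma 3, and put $M=\ln(1/t_0)$. Note that $M\le\ln N\le L$. Consider any C-box such that $P\ge\eta p-\delta$ for all inputs and $P\le\delta$ for orthogonal inputs. By Ineq.~(\ref{overlap}), each of its models satisfies
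\be
\E\,T_tr_z(\psi)\ge\eta t(1-1/N)^2-\delta,\qquad\E\,Rr_z(\psi)\le\delta .
\ee
We have that $\int_{t_0}^1\ln(t/\delta)\,dt/t=LM-M^2/2$ and $\delta L/t_0\le1$. Thus, Ineq.~(\ref{weak}) and Lemma 3 give
\be\label{lower}
{\cal C}(P)\ge\kappa^4\eta\,(1-1/N)^2\left(LM-\tfrac12M^2\right)-O(L).
\ee

{\it Lower bound of Theorem 1(i).} Take $\delta=\epsilon/N$. If $\ln L=o(\ln N)$, then $M=(1-o(1))\ln N$. As $\kappa<1$ is arbitrary, Ineq.~(\ref{lower}) matches Ineq.~(\ref{upper}). $\square$

{\it Lower bound of Theorem 2.} Restrict the inputs to a subspace of dimension $\lfloor1/\Delta\rfloor$, and take $\delta=\Delta$ and $\eta=1$. Then $M=(1-o(1))L$, and Ineq.~(\ref{lower}) gives the claim. $\square$

\subsection{Very weak noise}

If $L\le N^{1/3}$, then $M\ge\frac14\ln N$ for large $N$, and Ineq.~(\ref{lower}) also gives the lower bound of Theorem 1(ii). For weaker noise, we use the fact that Bob can answer many tests with the same $z$. As in Ref.~\cite{bcw}, we need a theorem of Frankl and R\"odl~\cite{fr}: there is a constant $c_1>0$ such that, for $m$ divisible by $4$, a subset of $\{\pm1\}^m$ without orthogonal pairs has density at most $e^{-c_1m}$. We combine it with a hypercontractive estimate for random sets of coordinates, of the kind used in Ref.~\cite{brw}.

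{\it Lower bound of Theorem 1(ii) for $N^{1/3}\le L\le2N$.} Let $\delta=\epsilon/N$, and let $m$ be the largest multiple of $4$ not exceeding $L/2$. Then $L/3\le m\le N$ and $2^m\delta\le e^{-L/2}$. We claim that, for large $N$ and all integers $m\le d\le N$,
\be\label{tail}
\Pr\big[\ln f_z(\psi)>c_1d/4\big]\ge\frac{\eta m}{2d}.
\ee

Put $t=m/d$ and $K=c_1d/4$. We generate the uniform state as $\psi=Vx/\sqrt d$, where $V:\mathbb{R}^d\to\mathbb{R}^N$ is a uniformly random isometry and $x$ is uniform in $\{\pm1\}^d$. Independently, we choose a uniform $m$-element set $S$ of coordinates and a uniform $u\in[0,1]$. For $y\in\{\pm1\}^S$, padded with zeros, let $\phi_y=Vy/\sqrt m$. We call $y$ accepted if $u<r_z(\phi_y)$. Let $G$ be the set of accepted strings that are orthogonal to no accepted string. It depends only on $z,V,S,u$, and its density is at most $e^{-c_1m}$.

The restriction $x_S$ is accepted with probability at least $\eta t$. Each string orthogonal to $x_S$ is accepted with probability $\delta$. Thus,
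\be\label{inG}
\Pr[x_S\in G]\ge\eta t-e^{-L/2}.
\ee

The joint distribution of $(z,V,x)$ has density $f_z(Vx/\sqrt d)$ with respect to the product of its marginals. For given $z$ and $V$, let $F(x)$ be this density if it is at most $e^K$, and zero otherwise. Let $F_S(x_S)$ be the average of $F$ over the coordinates outside $S$. A set $J$ of coordinates is contained in $S$ with probability at most $t^{|J|}$. Hence, Parseval's identity and the Bonami inequality~\cite{odonnell} give
\be
\E_S\|F_S\|_2^2\le\sum_Jt^{|J|}\hat F(J)^2\le\|F\|_{1+t}^2\le e^{2tK}(\E_xF)^{2/(1+t)},
\ee
where $\hat F$ is the Fourier--Walsh transform. The mean of $\E_xF$ over independent $z$ and $V$ is at most $1$. By the Cauchy--Schwarz and Jensen inequalities, we get
\be
\Pr[x_S\in G,\ \ln f_z(\psi)\le K]\le e^{-c_1m/2}\,\E_{z,V}\big(\E_S\|F_S\|_2^2\big)^{1/2}\le e^{-c_1m/4}.
\ee
We subtract this bound from Ineq.~(\ref{inG}). Since $t\ge1/N$ and $m\ge N^{1/3}/3$, the two exponential terms add up to less than $\eta t/2$ for large $N$. This proves Ineq.~(\ref{tail}).

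For $1\le d<m$, the probability in Ineq.~(\ref{tail}) is at least $\eta/2$ by monotonicity. The negative part of $\ln f_z(\psi)$ has mean at most $1/e$, as $f\ln f\ge-1/e$. By summing the tails, we obtain
\be
I\ge\frac{c_1\eta}8\sum_{d=1}^N\min\left(1,\frac md\right)-\frac1e\ge\frac{c_1\eta}8\,m\ln\left(1+\frac Nm\right)-\frac1e .
\ee
As $L/3\le m\le L$, the proof of Theorem 1 is complete. $\square$

\subsection{Two consequences}

The upper bound for the noisy channel limits what a bounded feasible point can prove about the noiseless one.

{\bf Corollary 1.} Let $\lambda$ be a feasible point of the geometric program of Ref.~\cite{mw} for rank-$1$ tests, normalized as in Eq.~(\ref{MW}), on the real or the complex sphere. If $|\lambda|\le\Gamma$, with $\Gamma\ge1$, then its objective value for the noiseless channel is at most $O(\ln N\,\ln(N\Gamma))$ for large $N$.

{\it Proof.} The objective value $I_\epsilon$ for $P_\epsilon$ is affine in $\epsilon$, and $I_1\ge-\Gamma$. Hence, $(1-\epsilon)I_0-\epsilon\Gamma\le I_\epsilon\le{\cal C}(P_\epsilon)$. Take $\epsilon=1/(2\Gamma)$ and use Ineq.~(\ref{upper}). $\square$

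Thus, no choice of $\lambda$ of size polynomial in $N$ gives more than $O(n^2)$. A bound exponential in $n$ requires $\lambda$ to be doubly exponentially large, unbounded or singular. This complements the saturation found in Ref.~\cite{mw2} for $\lambda$ affine in $p$.

The second consequence is that the polynomial cost can only be achieved on average.

{\bf Corollary 2.} Let $0\le\epsilon\le\epsilon_0$ and let $N$ be large. A measurable one-way protocol with shared randomness that simulates $P_\epsilon$ exactly with at most $e^k$ possible messages has $k\ge\eta N/(10\ln N)-\ln N$.

{\it Proof.} We include Alice's randomness in the shared variable. For each value of this variable, the messages partition the real sphere. Put $K=k+\ln N$. The cells of measure smaller than $e^{-K}$ have total measure at most $1/N$. On the other cells, we apply Ineq.~(\ref{nelson1}) with $t=10/(\eta N)$ and $\theta=1/\ln N$. The mean $b$ of Bob's response has expectation $1/N$, so that $\E b^{1/(1+\theta)}\le e/N$ by concavity. With Ineq.~(\ref{overlap}), we get
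\be
\frac9N\le\E\,T_tr_z(\psi)\le\frac1N+\frac eN\,e^{tK\ln N}.
\ee
Hence, $tK\ln N\ge\ln8-1>1$. $\square$

\section{Conclusion}

We have shown that, for rank-$1$ tests, a fixed depolarizing noise reduces the expected cost of an exact one-way simulation from exponential to quadratic in the number of qubits. A Gaussian model and a feasible point of the geometric program determine the leading constant when $\ln(N/\epsilon)=N^{o(1)}$ and $\epsilon$ is bounded away from $1$. For weaker noise, down to $e^{-N}$, we have determined the cost only up to a constant factor. The same two constructions give the asymptotically optimal dimension-independent cost of a simulation with a small additive error.

Our model uses the fact that Bob's test involves a single complex amplitude, and it does not apply to general measurements. It would be interesting to know how the cost grows with the rank of the event, and whether two-way communication can lower the quadratic cost.

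\begin{thebibliography}{99}

\bibitem{bcw} H. Buhrman, R. Cleve, and A. Wigderson, ``Quantum vs.\ classical communication and computation,'' in {\it Proc.\ STOC}, 1998.

\bibitem{bct} G. Brassard, R. Cleve, and A. Tapp, ``Cost of exactly simulating quantum entanglement with classical communication,'' {\it Phys.\ Rev.\ Lett.}, vol.~83, p.~1874, 1999.

\bibitem{mw} A. Montina and S. Wolf, ``Lower bounds on the communication complexity of two-party (quantum) processes,'' in {\it Proc.\ IEEE ISIT}, 2014.

\bibitem{mw2} A. Montina and S. Wolf, ``Necessary and sufficient optimality conditions for classical simulations of quantum communication processes,'' arXiv:1402.6299, 2014.

\bibitem{massar} S. Massar, D. Bacon, N. J. Cerf, and R. Cleve, ``Classical simulation of quantum entanglement without local hidden variables,'' {\it Phys.\ Rev.\ A}, vol.~63, 052305, 2001.

\bibitem{csb} R. Castellano, P. Sekatski, and N. Brunner, ``The cost of classically simulating quantum communication is as high as it could be,'' arXiv:2610.19060, 2026.

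\bibitem{gois} C. de Gois, T. S. R. Santos, and C. Vieira, ``Quantum communication and Bell nonlocality require infinite classical communication to simulate,'' arXiv:2609.04182, 2026.

\bibitem{mpw} A. Montina, M. Pfaffhauser, and S. Wolf, ``Communication complexity of channels in general probabilistic theories,'' {\it Phys.\ Rev.\ Lett.}, vol.~111, 160502, 2013.

\bibitem{naik} S. G. Naik, M. Zartab, N. Gisin, and M. Banik, ``No-go theorem for generic simulation of qubit channels with finite classical resources,'' arXiv:2501.15807, 2025.

\bibitem{montina} A. Montina, ``Exponential communication gap between weak and strong classical simulations of quantum communication,'' arXiv:1301.3452, 2013.

\bibitem{knr} I. Kremer, N. Nisan, and D. Ron, ``On randomized one-round communication complexity,'' {\it Comput.\ Complexity}, vol.~8, pp.~21--49, 1999.

\bibitem{li} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' {\it IEEE Trans.\ Inf.\ Theory}, vol.~64, pp.~6967--6978, 2018.

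\bibitem{rhee} C.-H. Rhee and P. W. Glynn, ``Unbiased estimation with square root convergence for SDE models,'' {\it Oper.\ Res.}, vol.~63, pp.~1026--1043, 2015.

\bibitem{keane} M. S. Keane and G. L. O'Brien, ``A Bernoulli factory,'' {\it ACM Trans.\ Model.\ Comput.\ Simul.}, vol.~4, pp.~213--219, 1994.

\bibitem{lorentz} G. G. Lorentz, {\it Bernstein Polynomials}, 2nd ed. Chelsea, 1986.

\bibitem{nelson} E. Nelson, ``The free Markoff field,'' {\it J.\ Funct.\ Anal.}, vol.~12, pp.~211--227, 1973.

\bibitem{odonnell} R. O'Donnell, {\it Analysis of Boolean Functions}. Cambridge University Press, 2014, Chs.~9--11.

\bibitem{kr} B. Klartag and O. Regev, ``Quantum one-way communication is exponentially stronger than classical communication,'' arXiv:1009.3640, 2010.

\bibitem{fr} P. Frankl and V. R\"odl, ``Forbidden intersections,'' {\it Trans.\ Amer.\ Math.\ Soc.}, vol.~300, pp.~259--286, 1987.

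\bibitem{brw} A. Ben-Aroya, O. Regev, and R. de Wolf, ``A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs,'' in {\it Proc.\ FOCS}, 2008.

\end{thebibliography}

\end{document}
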